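# A short proof of moderate deviations for deconvolution kernel density estimators with ordinary smooth errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the pointwise and uniform moderate deviation theorems of Song (2010) for the centered deconvolution kernel density estimator. The uniform upper bound, with its exact constant, comes from one moment inequality for band-limited kernels. The proof uses no empirical process theory, no grid of evaluation points and no separate estimate for distant points. We assume an ordinary smooth error, a bounded continuous density for the observations, weighted integrability of the Fourier transform of the kernel and of its derivative, and Song's bandwidth conditions. The Vapnik–Chervonenkis condition of the original uniform theorem is not needed.

*MSC:* primary 62G07; secondary 60F10

## 1. Introduction

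Suppose that a random variable $X$ with unknown density $f_X$ is measured with error, so that the data are independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$. The error $\varepsilon$ is independent of $X$, and its characteristic function $\phi_\varepsilon$ is known. Let $K$ be a real integrable kernel with $\int K=1$, put $\phi_K(t)=\int e^{\mathbf{i}ty}K(y)\,dy$, and let $h_n>0$ be a bandwidth. The deconvolution kernel estimator of $f_X$ (Carroll and Hall, 1988; Stefanski and Carroll, 1990) is

$$
\hat f_n(x)=\frac1{nh_n}\sum_{j=1}^n g_n\Big(\frac{x-Y_j}{h_n}\Big),\qquad
g_n(y)=\frac1{2\pi}\int e^{-\mathbf{i}ty}\frac{\phi_K(t)}{\phi_\varepsilon(t/h_n)}\,dt. \tag{1.1}
$$

The error is called ordinary smooth when $\phi_\varepsilon$ decays like a power. Asymptotic normality of $\hat f_n(x)$ was studied by Fan (1991).

For error-free data, large and moderate deviations of kernel estimators are treated by Louani (1998), Gao (2003) and Mokkadem et al. (2005). Song (2010) adapted Gao's method to ordinary smooth errors and obtained a pointwise and a uniform theorem. The difficult part is the upper bound in the uniform theorem. Song covers $[-1/h_n,1/h_n]$ by short intervals and estimates three things separately: the values on a grid, the oscillations between grid points, and the supremum outside the covered region. The last two estimates use an inequality of Giné and Guillou (2001), which rests on Talagrand's concentration inequality and on entropy bounds for Vapnik–Chervonenkis (VC) classes. This requires a VC condition on the kernels $g_n$.

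The other approaches we know need either similar machinery or further assumptions. Bousquet's (2002) form of Talagrand's inequality can replace the grid, but the expected supremum must still be bounded. Lounici and Nickl (2011) obtain exponential bounds on the whole line for band-limited wavelet deconvolution estimators, again from entropy bounds and Talagrand's inequality. For recursive kernel estimators, Mokkadem et al. (2006) assume a Hölder continuous kernel, and they obtain the exact rate on unbounded sets when the observations have moments of all orders. Song's theorem assumes neither.

Our proof works with a single high moment. If a function has frequencies of order at most $1/h_n$, Nikolskii's (1951) inequality bounds its supremum by $1+o(1)$ times its $L^p$ norm once $p/\log(1/h_n)\to\infty$. The expected $p$th power of that norm is an integral of pointwise moments, which is easy to bound over the whole line. The bandwidth conditions let us take $p$ proportional to the speed of the deviations, and Markov's inequality then gives the exact rate. A general kernel is handled by adding up its frequency bands.

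The ingredients are classical. Bounding a random trigonometric sum by integrating its exponential moments over $x$ is an idea of Salem and Zygmund (1954). The proof of Nikolskii's inequality by taking powers is standard, and summing $L^2$ norms over unit intervals is familiar from Wiener amalgam spaces. For the pointwise theorem, the uniform lower bound and the corollary we follow Song's outline, with the estimates proved directly. Our contribution is the proof of the uniform upper bound, which we have not seen elsewhere.

Section 2 states the results and compares their assumptions with Song's. Section 3 contains the proofs, which are self-contained.

## 2. Assumptions and main results

On the error and the observations we assume the following.

**(A1)** $\phi_\varepsilon$ has no real zeros, and $t^\beta\phi_\varepsilon(t)\to c$ as $t\to+\infty$, for some $\beta\ge0$ and some complex $c\neq0$.

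**(A2)** The density $f_Y$ of $Y$ is bounded and continuous.

Condition (A1) is Song's (C1) without its requirement on $\phi_\varepsilon'$. His (C2) asks for a continuous error density vanishing at infinity, and this implies (A2) by dominated convergence.

The conditions on the kernel and the bandwidth are these.

**(A3)** $\phi_K$ is continuously differentiable, and $\int|t|^\beta\big(|\phi_K(t)|+|\phi_K'(t)|\big)\,dt<\infty$.

**(A4)** The positive sequences $h_n$ and $b_n$ satisfy

$$
h_n\to0,\qquad \frac{b_n}{nh_n}\to0,\qquad \frac{nh_n\log h_n}{b_n^2}\to0 .
$$

Condition (A3) is contained in Song's (C3) and (C4). Condition (A4) follows from his (C6) and the usual convention $h_n\to0$, which his proofs use. We do not assume his smoothness condition (C5) on $f_X$ or his VC condition (C7). Thus the two theorems below contain his Theorems 2.1 and 2.2.

Put

$$
a_n=\frac{b_n^2}{nh_n},\qquad M=\|f_Y\|_\infty,\qquad
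L=\frac1{2\pi|c|^2}\int|t|^{2\beta}|\phi_K(t)|^2\,dt .
$$

We have $L>0$ because $\phi_K(0)=1$, and we show in Section 3 that $L<\infty$.

**Theorem 2.1.** *Assume* (A1)–(A4), *fix $x\in\mathbb R$, and let $I_x(z)=z^2/(2Lf_Y(x))$. If $f_Y(x)=0$, this means that $I_x(0)=0$ and $I_x(z)=\infty$ for $z\ne0$. For every closed $F\subset\mathbb R$ and every open $U\subset\mathbb R$,*

$$
\limsup_{n\to\infty}\frac1{a_n}\log P\Big(\frac{nh_n^{\beta+1}}{b_n}\big[\hat f_n(x)-E\hat f_n(x)\big]\in F\Big)\le-\inf_{z\in F}I_x(z),
$$

$$
\liminf_{n\to\infty}\frac1{a_n}\log P\Big(\frac{nh_n^{\beta+1}}{b_n}\big[\hat f_n(x)-E\hat f_n(x)\big]\in U\Big)\ge-\inf_{z\in U}I_x(z).
$$

The main result concerns the supremum over the whole line.

**Theorem 2.2.** *Assume* (A1)–(A4). *For every $\lambda>0$,*

$$
\lim_{n\to\infty}\frac1{a_n}\log P\Big(\frac{nh_n^{\beta+1}}{b_n}\big\|\hat f_n-E\hat f_n\big\|_\infty>\lambda\Big)=-\frac{\lambda^2}{2ML}.
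$$

To center at $f_X$, we add three conditions that make the bias negligible.

**(A5)** $\int y^2|K(y)|\,dy<\infty$ and $\int yK(y)\,dy=0$.

**(A6)** $nh_n^{\beta+3}/b_n\to0$.

**(A7)** $f_X$ is twice continuously differentiable, and $f_X$ and $f_X''$ are bounded.

**Corollary 2.1.** *Under* (A1)–(A7), *Theorems 2.1 and 2.2 remain true with $f_X$ in place of $E\hat f_n$.*

Song's corollary has the condition $\phi_K(t)=1+O(t^2)$ as $t\to0$ in place of (A5). For a nonnegative kernel the two are equivalent, by Fatou's lemma and Taylor's formula. For a signed kernel (A5) is stronger. This difference concerns only the corollary.

## 3. Proofs of the main results

Write $h=h_n$ and take $n$ so large that $h\le1$. For an integrable function $u$, let $\check u(y)=(2\pi)^{-1}\int e^{-\mathbf{i}ty}u(t)\,dt$. Plancherel's identity reads $\|\check u\|_2^2=\|u\|_2^2/(2\pi)$. For a bounded continuous real function $w$, define

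$$
S_n[w](x)=\sum_{j=1}^n\Big\{w\Big(\frac{x-Y_j}h\Big)-Ew\Big(\frac{x-Y}h\Big)\Big\}.
$$

By (1.1),

$$
nh^{\beta+1}(\hat f_n-E\hat f_n)=S_n[w_n],\qquad\text{where }\ w_n=\check\psi_n,\quad \psi_n(t)=\frac{h^\beta\phi_K(t)}{\phi_\varepsilon(t/h)}.
$$

The function $w_n$ is real because $\psi_n(-t)=\overline{\psi_n(t)}$.

Two facts are used for both theorems. First, (A1) gives $1/|\phi_\varepsilon(t)|\le C(1+t^2)^{\beta/2}$ for some constant $C$. Hence

$$
|\psi_n|\le|\Psi|,\qquad\text{where }\ \Psi(t)=C(1+t^2)^{\beta/2}\phi_K(t). \tag{3.1}
$$

By (A3), $\Psi$ and $\Psi'$ are integrable, so $\Psi$ is also bounded and square integrable. For $t>0$ we have $\psi_n(t)\to t^\beta\phi_K(t)/c$, and $\psi_n(-t)$ has the conjugate limit. Dominated convergence and Plancherel's identity now show that

$$
w_n\text{ converges in }L^2,\qquad \|w_n\|_2^2\to L<\infty,\qquad \|w_n\|_\infty\le\|\Psi\|_1. \tag{3.2}
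$$

Second, for real $z$ we have $e^z=1+z+e^\zeta z^2/2$ with $|\zeta|\le|z|$. Apply this to each centered summand of $\theta S_n[w](x)$, where $\theta$ is real. By independence,

$$
Ee^{\theta S_n[w](x)}=\Big[1+\frac{\rho\,\theta^2}2\operatorname{Var}w\Big(\frac{x-Y}h\Big)\Big]^n
\quad\text{for some $\rho>0$ with }|\log\rho|\le2|\theta|\,\|w\|_\infty. \tag{3.3}
$$

**Proof of Theorem 2.1.** Let $\xi_n=w_n((x-Y)/h)$ and $v=Lf_Y(x)$. Since $w_n^2$ converges in $L^1$, (A2) gives

$$
h^{-1}E\xi_n^2=\int w_n^2(y)f_Y(x-hy)\,dy\to v.
$$

Split $E\xi_n$ according to whether $|Y-x|\le\sqrt h$, and apply the Cauchy–Schwarz inequality to each part:

$$
|E\xi_n|\le\big(2M\sqrt h\,E\xi_n^2\big)^{1/2}+\Big(Mh\int_{|y|>h^{-1/2}}w_n^2(y)\,dy\Big)^{1/2}=o(\sqrt h).
$$

Thus $h^{-1}\operatorname{Var}\xi_n\to v$. Put $Z_n=S_n[w_n](x)/b_n$, and use (3.3) with $\theta=sb_n/(nh)$ for a fixed $s$. Then $\theta\to0$, $\rho\to1$ and $nh\theta^2=s^2a_n$, so

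$$
a_n^{-1}\log Ee^{sa_nZ_n}\to vs^2/2\qquad\text{for every }s\in\mathbb R. \tag{3.4}
$$

Also $a_n\to\infty$ by (A4). What remains is the quadratic case of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Section 2.3). We recall the usual argument.

For $z>0$, Markov's inequality and (3.4) give

$$
\limsup_{n\to\infty}a_n^{-1}\log P(|Z_n|\ge z)\le\inf_{s>0}\,(vs^2/2-sz)=-I_x(z).
$$

Taking $z$ to be the distance from $0$ to $F$ proves the upper bound, which is trivial if $F$ is empty or contains $0$. It also follows that $Z_n\to0$ in probability, and this proves the lower bound when $v=0$.

When $v>0$, take $(z-\delta,z+\delta)\subset U$ and $s=z/v$, and define $dQ_n=e^{sa_nZ_n}\,dP/Ee^{sa_nZ_n}$. Under $Q_n$ the variables $Z_n-z$ satisfy (3.4), so $Q_n(|Z_n-z|<\delta)\to1$. Therefore

$$
P(Z_n\in U)\ge e^{-a_n(sz+|s|\delta)}\,Ee^{sa_nZ_n}\,Q_n(|Z_n-z|<\delta)=e^{-a_n(I_x(z)+|s|\delta+o(1))}.
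$$

Let $\delta\to0$ and optimize over $z\in U$. $\square$

The uniform theorem needs two lemmas. Call $H$ an *$\ell$-band function* if $H$ is real and $H=\check u$, where $u$ is bounded, measurable, and zero outside $J\cup(-J)$ for some interval $J$ of length at most $\ell$. The position of $J$ is unrestricted. The first lemma is a form of Nikolskii's inequality.

**Lemma 3.1.** *If $H$ is an $\ell$-band function and $p\ge2$ is an even integer, then*

$$
\|H\|_\infty^p\le p^2\ell\int H(x)^p\,dx .
$$

**Proof.** Write $p=2m$. Then $H^m=\check u_m$, where $u_m$ is a constant multiple of the $m$-fold convolution of $u$. The function $u_m$ is bounded and vanishes outside the set of sums of $m$ points of $J\cup(-J)$. This set is a union of $m+1$ intervals of length at most $m\ell$, so its measure is at most $p^2\ell$. By the Cauchy–Schwarz inequality and Plancherel's identity,

$$
\|H^m\|_\infty^2\le\frac{\|u_m\|_1^2}{(2\pi)^2}\le\frac{p^2\ell\,\|u_m\|_2^2}{(2\pi)^2}\le p^2\ell\,\|H^m\|_2^2 .\qquad\square
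$$

The second lemma is the moment inequality. Its constant matters, because $\sqrt{p/e}$ is asymptotically the $L^p$ norm of a standard normal variable.

**Lemma 3.2.** *Assume* (A2) *and $h\to0$. Fix $T>0$, and let $p=p_n$ be positive even integers with $p/\log(1/h)\to\infty$ and $p/(nh)\to0$. There are numbers $\gamma_n\to1$ such that, for all $T$-band functions $w$ simultaneously,*

$$
\big(E\|S_n[w]\|_\infty^p\big)^{1/p}\le\gamma_n\sqrt{\frac{pnhM}e}\;\|w\|_2 .
$$

**Proof.** We may assume $\|w\|_2=1$. Then $\|w\|_\infty\le2\sqrt T$, by Lemma 3.1 with exponent $2$. Write $S=S_n[w]$ and

$$
q(x)=\frac1{Mh}Ew^2\Big(\frac{x-Y}h\Big),\qquad \theta=\sqrt{\frac p{nhM}},\qquad \kappa=e^{4\theta\sqrt T}.
$$

We have $0\le q\le1$ because $f_Y\le M$, and $\int q=1/M$ by Fubini's theorem. Now use $z^p/p!\le\cosh z-1$, then (3.3) at $\pm\theta$, and then convexity of the exponential:

$$
\frac{\theta^p}{p!}E\,S(x)^p\le E\cosh(\theta S(x))-1\le e^{\kappa pq(x)/2}-1\le q(x)\,e^{\kappa p/2}. \tag{3.5}
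$$

If $w=\check u$, then $S$ is obtained by applying the same transform to

$$
t\mapsto h\,u(ht)\sum_{j=1}^n\big(e^{\mathbf{i}tY_j}-Ee^{\mathbf{i}tY}\big).
$$

So $S$ is a $(T/h)$-band function for every sample. Apply Lemma 3.1 and integrate (3.5) over the line:

$$
E\|S\|_\infty^p\le\frac{p^2T}h\int E\,S(x)^p\,dx\le\frac{p^2T}{Mh}\cdot\frac{p!}{\theta^p}\,e^{\kappa p/2}.
$$

Taking $p$th roots gives the stated inequality with

$$
\gamma_n=\Big(\frac{p^2T}{Mh}\Big)^{1/p}\cdot\frac{e\,(p!)^{1/p}}p\cdot e^{(\kappa-1)/2},
$$

which does not depend on $w$. The first factor tends to $1$ because $p/\log(1/h)\to\infty$, the second by Stirling's formula, and the third because $p/(nh)\to0$. $\square$

**Proof of Theorem 2.2.** Write $P_n=P(\|S_n[w_n]\|_\infty>\lambda b_n)$. For each $x$, Theorem 2.1 with $U=(\lambda,\infty)$ gives $\liminf a_n^{-1}\log P_n\ge-I_x(\lambda)$. Letting $f_Y(x)$ approach $M$ proves the lower bound.

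For the upper bound, fix $\sigma>\sqrt{ML}$. Choose $T\ge1$ so large that

$$
\sqrt M\,(\sqrt L+r)<\sigma,\qquad\text{where }\ r=\int_{|t|\ge T}\big(|\Psi|+|\Psi'|\big).
$$

Let $p$ be the largest even integer not exceeding $\lambda^2a_n/\sigma^2$. By (A4), $a_n/\log(1/h)\to\infty$ and $a_n/(nh)\to0$, so Lemma 3.2 applies to this $p$ for large $n$.

Divide the frequencies into the bands

$$
A_0=\{|t|<T\},\qquad A_k=\{T+k-1\le|t|<T+k\}\quad(k\ge1),
$$

and set $w_{n,k}=(\psi_n\mathbf 1_{A_k})^{\vee}$. These are $T$-band functions, and $w_n=\sum_kw_{n,k}$ uniformly because $\psi_n$ is integrable. On any interval $J$ of length one,

$$
\|\Psi\mathbf 1_J\|_2\le\sup_J|\Psi|\le\int_J\big(|\Psi|+|\Psi'|\big).
$$

Hence (3.1) and Plancherel's identity give $\sum_{k\ge1}\|w_{n,k}\|_2\le r$. Also $\|w_{n,0}\|_2\le\|w_n\|_2$. By Minkowski's inequality, Lemma 3.2 and (3.2), for all large $n$,

$$
\big(E\|S_n[w_n]\|_\infty^p\big)^{1/p}
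\le\sum_{k\ge0}\big(E\|S_n[w_{n,k}]\|_\infty^p\big)^{1/p}
\le\gamma_n\sqrt{\frac{pnhM}e}\,\big(\|w_n\|_2+r\big)
\le\sigma\sqrt{\frac{pnh}e}.
$$

Markov's inequality now yields

$$
P_n\le\Big(\frac{\sigma^2p}{e\lambda^2a_n}\Big)^{p/2}\le e^{-p/2}\le\exp\Big(1-\frac{\lambda^2a_n}{2\sigma^2}\Big).
$$

Thus $\limsup a_n^{-1}\log P_n\le-\lambda^2/(2\sigma^2)$. Letting $\sigma$ decrease to $\sqrt{ML}$ completes the proof. $\square$

**Proof of Corollary 2.1.** Fourier inversion gives $E\hat f_n(x)=\int K(y)f_X(x-hy)\,dy$. By Taylor's formula and (A5)–(A7),

$$
\frac{nh^{\beta+1}}{b_n}\|E\hat f_n-f_X\|_\infty\le\frac{nh^{\beta+3}}{2b_n}\,\|f_X''\|_\infty\int y^2|K(y)|\,dy\to0 .
$$

The change of centering therefore shifts $Z_n$ by a deterministic $o(1)$. This preserves (3.4), and with it the pointwise bounds. The normalized supremum also changes by at most a deterministic $o(1)$. To obtain the uniform statement, apply Theorem 2.2 at $\lambda-\delta$ and $\lambda+\delta$ and let $\delta\to0$. $\square$

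## References

Bousquet, O., 2002. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. Acad. Sci. Paris 334, 495–500.

Carroll, R.J., Hall, P., 1988. Optimal rates of convergence for deconvolving a density. J. Amer. Statist. Assoc. 83, 1184–1186.

Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, 2nd ed. Springer, New York.

Fan, J., 1991. Asymptotic normality for deconvolution kernel density estimators. Sankhyā Ser. A 53, 97–110.

Gao, F.Q., 2003. Moderate deviations and large deviations for kernel density estimators. J. Theoret. Probab. 16, 401–418.

Giné, E., Guillou, A., 2001. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. Ann. Inst. H. Poincaré Probab. Statist. 37, 503–522.

Louani, D., 1998. Large deviations limit theorems for the kernel density estimator. Scand. J. Statist. 25, 243–253.

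Lounici, K., Nickl, R., 2011. Global uniform risk bounds for wavelet deconvolution estimators. Ann. Statist. 39, 201–231.

Mokkadem, A., Pelletier, M., Thiam, B., 2006. Large and moderate deviations principles for recursive kernel estimators of a multivariate density and its partial derivatives. arXiv:math/0601429.

Mokkadem, A., Pelletier, M., Worms, J., 2005. Large and moderate deviations principles for kernel estimation of a multivariate density and its partial derivatives. Aust. N. Z. J. Stat. 47, 489–502.

Nikolskii, S.M., 1951. Inequalities for entire functions of finite degree and their application in the theory of differentiable functions of several variables. Trudy Mat. Inst. Steklov. 38, 244–278.

Salem, R., Zygmund, A., 1954. Some properties of trigonometric series whose terms have random signs. Acta Math. 91, 245–301.

Song, W., 2010. Moderate deviations for deconvolution kernel density estimators with ordinary smooth measurement errors. Statist. Probab. Lett. 80, 169–176.

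Stefanski, L.A., Carroll, R.J., 1990. Deconvoluting kernel density estimators. Statistics 21, 169–184.
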